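# Monotonizing linear programs with up to two nonzeroes per column by a change of variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hochbaum showed that a linear program with at most two nonzeroes per column is equivalent to a generalized network flow problem with twice as many equations and variables. We give a simpler proof. We adjoin a homogeneous system that can always be satisfied by zero, and pass to sums and differences. The equivalence is then immediate, and monotonicity follows from one identity, with no case analysis of the columns. The program obtained is Hochbaum's, so the half integrality and approximation properties of her transformation are retained.

*Keywords:* Generalized flow; Monotone constraints; Half integral solutions; Change of variables

## 1. Introduction

Let $A=(a_{ij})$ be a rational $n\times m$ matrix with at most two nonzeroes in each column. The subject of this note is the problem

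$$
\text{(LP2)}\qquad \text{Min } cx\quad\text{s.t.}\quad Ax=b,\quad \ell\le x\le u .
$$

The data are rational, except that lower bounds may be $-\infty$ and upper bounds $+\infty$. Inequality constraints are included by adding slack variables, whose columns have a single nonzero.

Call a column *monotone* if it has at most one positive and at most one negative entry. A matrix is *column-monotone* if all its columns are monotone. Up to scaling, such matrices are the constraint matrices of generalized network flow problems.

Hochbaum [8] transformed every LP2 into a column-monotone program, LP2M, with $2n$ equations and $2m$ variables. Feasible solutions map in both directions, approximation guarantees are preserved, and integer solutions of LP2M map to half integral solutions of LP2. If the nonzeroes of $A$ are $\pm1$, then LP2M is a minimum cost flow problem.

The contribution here is a simpler proof of this theorem. The argument in [8], itself short, first builds the new matrix: it sorts the columns by sign pattern, gives a doubling rule for each pattern, and negates half of the rows. It then verifies that solutions correspond, by summing over the new columns that meet each row. We proceed in the opposite order. We start from the system

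$$Ax=b,\qquad Dw=0,$$

where $D$ is $A$ with its signs corrected to be column-monotone. This system is plainly equivalent to $Ax=b$. Taking sums and differences, of the equations and of the variables, turns it into LP2M. No doubling rules have to be given or checked, and columns with fewer than two nonzeroes need no separate treatment in the monotonization.

After a review of earlier work, Section 2 proves the theorem. Section 3 derives its specialization to coefficients $\pm1$. Section 4 shows that the same identity monotonizes systems with two variables per inequality.

### 1.1. Related results

The theorem and the program LP2M are due to Hochbaum [8]; only the derivation is offered as new. Earlier forms of the doubling are those of Fulkerson et al. [6] for $b$-matching, and of Edelsbrunner et al. [5] and Hochbaum et al. [9] for two variables per inequality. Végh [11] uses the transformation for the feasibility problem, and also describes it by the sign patterns of the columns. Dadush et al. [4] combine it with their strongly polynomial algorithm for minimum cost generalized flow to solve every LP2 in strongly polynomial time.

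For coefficients $\pm1$, the doubled network is the double cover of a signed graph, see Zaslavsky [12]. Chen et al. [3, Section 2.4 and Lemma 3.4] describe this cover by uniform sign formulas. They lift the edges, check that the lifted orientations are consistent, and then prove that flows project to flows.

The idea behind our substitution comes from spectral graph theory. Sums and differences split the adjacency matrix of a double cover into a signed and an unsigned block, as in Bilu and Linial [2, Lemma 3.1]. Gremban's expansion of diagonally dominant linear systems [7] rests on the same symmetry. We run this splitting backwards on a rectangular matrix, and take the two blocks as the definition of the program. None of these results is used in the proofs below.

## 2. Monotonization by a change of variables

Obtain $D=(d_{ij})$ from $A$ by negating the second nonzero of every column that is not monotone. All we need is that

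$$D\text{ is column-monotone},\qquad a_{ij}=\pm d_{ij}\ \text{ for all } i,j .$$

Introduce a vector $w$ of $m$ new variables, and consider the program

$$
\begin{aligned}
\text{Min}\quad & cx\\
\text{s.t.}\quad & Dw+Ax=b,\\
& Dw-Ax=-b,\\
& \ell\le x+w\le u,\qquad \ell\le x-w\le u .
\end{aligned}\tag{1}
$$

We define **LP2M** to be (1) written in the variables

$$y=x+w,\qquad z=x-w .$$

It has $2n$ equations and $2m$ variables. Its bounds are $\ell\le y,z\le u$, and its objective is $\tfrac12(cy+cz)$.

**Theorem 2.1** (Hochbaum [8]). *LP2M is column-monotone, and its nonzero constraint coefficients are, up to sign, entries of $A$. If $x$ is feasible for LP2, then $y=z=x$ is feasible for LP2M. If $(y,z)$ is feasible for LP2M, then $x=(y+z)/2$ is feasible for LP2. Both maps preserve the objective value.*

**Proof.** The equations in (1) say exactly that $Ax=b$ and $Dw=0$. So a feasible $x$ extends to a solution of (1) by $w=0$. Conversely, in any solution of (1) the vector $x$ is feasible for LP2, since it is the midpoint of $x+w$ and $x-w$ and hence obeys the bounds. The objective is $cx$ throughout.

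Since $a_{ij}=\pm d_{ij}$, the $j$th terms of the two equations with index $i$ are

$$
\{\,d_{ij}w_j+a_{ij}x_j,\ \ d_{ij}w_j-a_{ij}x_j\,\}=\{\,d_{ij}y_j,\ -d_{ij}z_j\,\}. \tag{2}
$$

Thus the nonzeroes in the column of $y_j$ are those of column $j$ of $D$, and the nonzeroes in the column of $z_j$ are their negatives. Both columns are monotone. □

**Corollary 2.1.** *LP2 and LP2M are both infeasible, both unbounded, or have the same optimal value. The map $(y,z)\mapsto(y+z)/2$ preserves optimality and approximation ratios. It takes an optimal integer solution of LP2M to a feasible solution of LP2 in multiples of $\frac12$, which costs no more than any integer solution of LP2.*

**Proof.** By Theorem 2.1 the two programs attain the same objective values, and the map preserves these values. For the last claim, every integer solution $x$ of LP2 gives an integer solution $(x,x)$ of LP2M of the same cost. □

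### 2.1. The generalized flow network

Let $e_p$ denote the $p$th unit vector. In a generalized flow problem, an arc from node $p$ to node $q$ with gain $g>0$ has the column $e_p-ge_q$. Each arc has a cost and bounds on its flow, and loops ($p=q$) are allowed. Every such problem is an LP2. The converse follows by scaling.

**Corollary 2.2.** *After each variable is scaled by a positive factor, LP2M is a generalized flow problem with $2n$ nodes and $2m$ arcs.*

**Proof.** It suffices to write each monotone column as a positive multiple of an arc column. For $\alpha,\beta>0$ we have $\alpha e_p-\beta e_q=\alpha\,(e_p-(\beta/\alpha)e_q)$. A column $\gamma e_p$ with $\gamma\ne0$ is $2|\gamma|$ times the column of a loop at $p$, with gain $\frac12$ if $\gamma>0$ and gain $\frac32$ if $\gamma<0$. A zero column is a loop with gain 1. □

The integrality statement in Corollary 2.1 refers to $y$ and $z$, before this scaling.

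To compare with [8], label the two equations with index $i$ as rows $i$ and $i'$. By (2), an entry with $d_{ij}=a_{ij}$ contributes $a_{ij}y_j$ to row $i$ and $-a_{ij}z_j$ to row $i'$. For a negated entry, $y_j$ and $z_j$ trade places. So the network is built from the list of nonzeroes of $A$ in $O(m+n)$ arithmetic operations.

In particular, let column $j$ have its nonzeroes in rows $i<k$. If their signs differ, the two new columns occupy rows $(i,k)$ and $(i',k')$. If their signs agree, they occupy rows $(i,k')$ and $(i',k)$. These are the doubling rules of [8], which here are a consequence of the proof. The only difference is that [8] assigns cost $c_j$ to each copy, and so doubles our objective.

If $A\ge0$, the rows $i$ have nonnegative coefficients and the rows $i'$ have nonpositive ones. Every arc other than a loop then goes from an unprimed node to a primed node. This is the bipartite form used in [8] for matching and generalized assignment.

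## 3. Application to bidirected flows

When the nonzeroes of $A$ are $\pm1$, LP2 is the bidirected flow problem. We use one standard fact [1, 10]: if a minimum cost flow problem has integer supplies, integer or infinite arc bounds, and a finite optimum, then it has an integer optimal solution, and one can be found in strongly polynomial time.

**Corollary 3.1.** *Let the nonzeroes of $A$ be $\pm1$. Then LP2M is a minimum cost flow problem on $2n+1$ nodes and $2m$ arcs. Suppose also that LP2 has a finite optimum.*

1. *If $b$ and the finite bounds are integer, an optimal solution of LP2 in multiples of $\frac12$ can be found in strongly polynomial time.*
2. *If $b$ and the finite bounds are even, an integer optimal solution can be found in strongly polynomial time.*

**Proof.** By Theorem 2.1, the nonzeroes in each column of LP2M are at most one $1$ and at most one $-1$. Append the negated sum of all the equations. This equation is redundant and has right-hand side $0$. Every column now has the form $e_p-e_q$, where $p=q$ for a zero column, so we have a minimum cost flow problem.

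For part 1, find an integer optimal flow $(y,z)$ and return $(y+z)/2$, which is optimal by Corollary 2.1. For part 2, apply part 1 to the data $b/2,\ \ell/2,\ u/2$ and double the result. □

As an illustration, take $x_1+x_2=1$, $x_1-x_2=0$, $x\ge0$. The rows of $D$ are $(1,1)$ and $(-1,-1)$, and the equations of LP2M are

$$
y_1+y_2=1,\qquad z_1-y_2=0,\qquad -z_1-z_2=-1,\qquad z_2-y_1=0 .
$$

The integer flow $y=(1,0)$, $z=(0,1)$ gives $x=(\frac12,\frac12)$. This is the only feasible point, so the factor $\frac12$ cannot be avoided.

## 4. Application to two variables per inequality

Identity (2) makes no use of the positions of the nonzeroes, so it also gives the row version of the theorem [5, 9]. In this section $A$ has at most two nonzeroes per *row*, and the problem is to minimize $cx$ subject to $Ax\ge b$ and $\ell\le x\le u$.

Obtain $D$ from $A$ by changing signs so that each row is monotone, that is, has at most one positive and at most one negative entry. In (1), replace the equations by

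$$Dw+Ax\ge b,\qquad Dw-Ax\le -b, \tag{3}$$

and use the variables $y=w+x$ and $v=w-x$. Their bounds are $\ell\le y\le u$ and $-u\le v\le-\ell$.

**Corollary 4.1.** *Every row of the resulting program is monotone. The maps $x\mapsto(x,-x)$ and $(y,v)\mapsto(y-v)/2$ take feasible solutions of each problem to feasible solutions of the other, with the same objective value.*

**Proof.** The inequalities (3) say that $Ax-b\ge|Dw|$ componentwise. So a feasible $x$ extends by $w=0$, and any solution $(x,w)$ has $Ax\ge b$. The bounds and the objective are handled as in Theorem 2.1.

The right-hand side of (2) now reads $\{d_{ij}y_j,\ d_{ij}v_j\}$. Hence both inequalities with index $i$ have the same nonzero coefficients as row $i$ of $D$. □

## References

[1] R.K. Ahuja, T.L. Magnanti, J.B. Orlin, Network Flows: Theory, Algorithms, and Applications, Prentice-Hall, Englewood Cliffs, NJ, 1993.

[2] Y. Bilu, N. Linial, Constructing expander graphs by 2-lifts and discrepancy vs. spectral gap, arXiv:math/0312022, 2003.

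[3] B. Chen, J. Wang, T. Zaslavsky, Resolution of indecomposable integral flows on signed graphs, arXiv:1701.04494, 2017.

[4] D. Dadush, Z.K. Koh, B. Natura, N. Olver, L.A. Végh, A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column, in: Proceedings of the 56th Annual ACM Symposium on Theory of Computing, 2024, pp. 1561–1572.

[5] H. Edelsbrunner, G. Rote, E. Welzl, Testing the necklace condition for shortest tours and optimal factors in the plane, Theoret. Comput. Sci. 66 (1989) 157–180.

[6] D.R. Fulkerson, A.J. Hoffman, M.H. McAndrew, Some properties of graphs with multiple edges, Can. J. Math. 17 (1965) 166–177.

[7] K.D. Gremban, Combinatorial preconditioners for sparse, symmetric, diagonally dominant linear systems, Ph.D. Thesis, Carnegie Mellon University, 1996.

[8] D.S. Hochbaum, Monotonizing linear programs with up to two nonzeroes per column, Oper. Res. Lett. 32 (2004) 49–58.

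[9] D.S. Hochbaum, N. Megiddo, J. Naor, A. Tamir, Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality, Math. Programming 62 (1993) 69–83.

[10] J.B. Orlin, A faster strongly polynomial minimum cost flow algorithm, Oper. Res. 41 (1993) 338–350.

[11] L.A. Végh, A strongly polynomial algorithm for generalized flow maximization, Math. Oper. Res. 42 (2017) 179–211; arXiv:1307.6809.

[12] T. Zaslavsky, Signed graphs, Discrete Appl. Math. 4 (1982) 47–74.
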